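# The Worst-Case Price of Compact Covariance for Weight Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order online algorithms for $m\times n$ matrix models, such as AROMA (Crammer & Chechik, 2012), multiply each example by a Kronecker-factored or a diagonal covariance, because a full covariance is too large. We determine how well *any* deterministic algorithm of either form can do on rank-one examples that are separable with margin $\gamma\in(0,1]$. The covariance may be chosen afresh on every round, with unlimited memory and computation. For $m\le n$, with $m$ above an absolute constant, the optimal worst-case number of mistakes is
$$\Theta\big(D\log(1+1/(D\gamma^2))\big),$$
where $D=mn$ for a full covariance, $D=m^2n$ for a factored one, and $D=m^2n^2$ for a diagonal one. In particular, no rule for setting the factors beats the Perceptron's bound by more than a constant while $1/\gamma^2\le m^2n$. The lower bounds allow weight decay, averaging, and momentum on the preconditioned steps. They rest on real error-correcting codes whose parity checks are rank-one examples.

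## 1. Introduction

A bilinear similarity $\mathbf q^\top W\mathbf p$ has $mn$ parameters. A second-order learner such as AROW (Crammer et al., 2009) therefore needs a covariance with $m^2n^2$ entries. Crammer & Chechik (2012) proposed two compact substitutes. Their d-AROMA keeps one variance per entry of $W$, and their f-AROMA keeps a Kronecker product of two small matrices. They gave data-dependent mistake bounds, and observed that the factored version converges faster. The same two structures underlie diagonal AdaGrad (Duchi et al., 2011) and Shampoo (Gupta et al., 2018).

Each of these methods combines a structure with a rule for estimating the covariance. Much later work concerns the rule. For example, Xie et al. (2025) compare upper bounds for structured preconditioners, and Liu et al. (2026) study how a Kronecker product should approximate a second-moment matrix. This leaves open how much is lost to the structure itself, even under the best possible rule.

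In this paper we answer that question up to constant factors, for deterministic learners on worst-case separable sequences. For large square matrices, the best full, factored and diagonal learners behave as though the dimension were $n^2$, $n^3$ and $n^4$, respectively. We also construct sequences on which AROW makes $O(n^2\log n)$ mistakes, while a given factored learner makes $\Omega(n^3)$, or a given diagonal learner makes $\Omega(n^4)$.

To our knowledge, the best lower bound previously available for these whole classes was the classical one for unrestricted learners in dimension $mn$ (see Nemirovski & Yudin, 1983; Maass & Turán, 1994). Other lower bounds address different restrictions. Arjevani & Shamir (2016) treat step sizes fixed in advance, and Crawshaw & Liu (2025) treat AdaGrad-type methods on non-convex problems. The bound of Sarkar et al. (2026), which Shampoo attains in a tracking problem, holds for all algorithms and so does not separate structures. Memory lower bounds (Marsden et al., 2022; Blanchard, 2024; Menart et al., 2026) do not apply here, since our learners may remember everything.

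We borrow several ideas. Placing informative examples behind a wall of linear constraints follows Marsden et al. (2022). Counting the growth of rank or support per step is familiar from Frank–Wolfe lower bounds (Jaggi, 2013). Subspaces without low-rank members are rank-metric codes (Delsarte, 1978), and Forbes & Shpilka (2012) give algebraic ones with rank-one checks. We need a version that tolerates errors at the optimal scale. Our upper bound uses Perceptron steps to build a strong cutting plane, in the spirit of rescaling methods (Dadush et al., 2020).

**Notation:** We assume $m\le n$, which loses nothing by transposition, and write $d=mn$. We use $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for their inner products, $\|\cdot\|_1$ for the sum of absolute entries, and $\odot$ for the entrywise product. Blocks are placed side by side in $[A\,|\,B]$ and stacked in $[A;B]$. For a given margin $\gamma$, let
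$$\varphi(D)=D\ln\Big(1+\frac1{D\gamma^2}\Big).$$
We always have $\varphi(D)\le1/\gamma^2$, and $\varphi(D)\ge(\ln2)/\gamma^2$ when $1/\gamma^2\le D$.

## 2. Problem Setting

On round $i$ the learner receives a query $\mathbf q_i\in\mathbb R^m$ and two objects. Let $\mathbf p_i=\mathbf p_i^+-\mathbf p_i^-\in\mathbb R^n$ be the preferred object minus the other. We assume $\|\mathbf q_i\|,\|\mathbf p_i\|\le1$ and call $X_i=\mathbf q_i\mathbf p_i^\top$ the example. The round is a *mistake* if $\langle W_{i-1},X_i\rangle\le0$. A sequence has *margin* $\gamma$ if some $V$ with $\|V\|\le1$ satisfies $\langle V,X_i\rangle\ge\gamma$ for all $i$.

The learner starts from $W_0=0$ and sets $W_i=W_{i-1}+S_i$. We absorb the step size into the covariance and consider three forms of step:

- **Full:** $\mathbf{vec}(S)=\Sigma\,\mathbf{vec}(X)$, with $\Sigma$ positive semi-definite (PSD).
- **Diagonal:** $S=\Sigma\odot X$, with $\Sigma$ entrywise non-negative.
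- **$k$-factored:** $S=\sum_{j=1}^k\Lambda_jX\Omega_j$, with all $\Lambda_j,\Omega_j$ PSD. *Factored* means $k=1$.

AROW, d-AROMA and f-AROMA take full, diagonal and factored steps, respectively. We allow the covariance to be any deterministic function of $m,n,\gamma$ and all examples so far, including the current one. Let $\mathcal M_{\rm full}$, $\mathcal M_{\rm diag}$ and $\mathcal M_k$ be the smallest worst-case number of mistakes that a learner of each form attains on sequences with margin $\gamma$.

**Theorem 1** *There is an absolute constant $m_0$ such that, for $m_0\le m\le n$ and $0<\gamma\le1$,*
$$\mathcal M_{\rm full}=\Theta(\varphi(mn)),\qquad \mathcal M_1=\Theta(\varphi(m^2n)),\qquad \mathcal M_{\rm diag}=\Theta(\varphi(m^2n^2)).$$
*If also $1\le k\le m$ and $1/\gamma^2\ge km^2n$, then $\mathcal M_k=\Theta(\varphi(m^2n)/k)$. All implied constants are absolute.*

For $m=n$ the theorem gives the following orders of growth.

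| $1/\gamma^2$ | Full | Factored | Diagonal |
|---|---|---|---|
| $n^2$ | $n^2$ | $n^2$ | $n^2$ |
| $n^3$ | $n^2\log n$ | $n^3$ | $n^3$ |
| $n^4$ | $n^2\log n$ | $n^3\log n$ | $n^4$ |
| $\ge n^5$ | $n^2\log(1/\gamma)$ | $n^3\log(1/\gamma)$ | $n^4\log(1/\gamma)$ |

In the last row, a sum of Kronecker products needs $\Omega(n)$ terms to match a full covariance. We prove the upper bounds in Sec. 3 and the lower bounds in Sec. 4.

## 3. Learning with Restricted Steps

Our learner keeps a private matrix $U$, which may move freely. A mistake of $W$ is either a mistake of $U$ as well, or an opportunity to bring $W$ closer to $U$. Set $K=1$ for full steps, $K=d$ for diagonal steps, and $K=\lceil m/k\rceil$ for $k$-factored steps.

**Theorem 2** *For each form of step, some learner of that form makes $O(\varphi(dK))$ mistakes on every sequence with margin $\gamma$.*

The quantity $K$ is the number of steps needed to reach an arbitrary destination. The first of two lemmas makes this precise. Its factored case is a variant of Wedderburn's rank reduction (see Chu et al., 1995).

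**Lemma 3** *Let $X=\mathbf q\mathbf p^\top$ and $\langle\Delta,X\rangle>0$. Then there is a full step $S=\Delta$, a diagonal step $S$ such that $\Delta-S$ has fewer non-zero entries than $\Delta$, and a $k$-factored step $S$ with $\operatorname{rank}(\Delta-S)\le\max\{0,\operatorname{rank}\Delta-k\}$.*

**Proof:** For the full step take $\Sigma=\mathbf{vec}(\Delta)\mathbf{vec}(\Delta)^\top/\langle\Delta,X\rangle$. For the diagonal step, some entry has $\Delta_{ij}X_{ij}>0$. Set $\Sigma_{ij}=\Delta_{ij}/X_{ij}$ there, and zero elsewhere.

For the factored step write $\Delta=AB^\top$, where $A$ and $B$ have $r=\operatorname{rank}\Delta$ columns. Put $u=A^\top\mathbf q$ and $v=B^\top\mathbf p$, so that $u^\top v>0$. Choose $z_1,\dots,z_r$ that span $u^\perp$ and sum to zero. The matrix $T$ with columns $v/r+z_j$ is invertible and satisfies $T\mathbf 1=v$.

Let $a_j$ be the columns of $AT$ and $b_j^\top$ the rows of $T^{-1}B^\top$. Then
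$$\Delta=\sum_{j=1}^ra_jb_j^\top,\qquad a_j^\top\mathbf q=u^\top v/r>0,\qquad b_j^\top\mathbf p=1.$$
Hence $a_jb_j^\top=\Lambda_jX\Omega_j$ for $\Lambda_j=a_ja_j^\top/(a_j^\top\mathbf q)$ and $\Omega_j=b_jb_j^\top$. Let $S$ be the sum of $\min\{k,r\}$ of these terms. ■

The second lemma is the classical center-of-gravity method, run with a Gaussian measure.

**Lemma 4** *Let $\xi>0$ and $\|V\|\le1$. There is a rule for proposing centers $C_1,C_2,\ldots\in\mathbb R^d$, without knowing $V$, with the following property. If each $C_i$, $i\le t$, is answered by a unit vector $R_i$ with $\langle R_i,V-C_i\rangle\ge\xi$, then $t=O(d\ln(2+1/(d\xi^2)))$.*

**Proof:** Let $\pi=\mathcal N(0,I/d)$ and $P_t=\{U:\langle R_i,U-C_i\rangle\ge0\text{ for all }i\le t\}$. Let $C_{t+1}$ be the mean of $\pi$ conditioned on $P_t$. Under a log-concave distribution, every halfspace containing the mean has mass at least $1/e$ (Lovász & Vempala, 2007). Thus $\pi(P_t)\le(1-1/e)^t$.

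Let $\omega=\min\{1,d\xi^2/9\}$ and $\pi'=\mathcal N(V,\omega I/d)$. The set $P_t$ contains the intersection of the slabs $|\langle R_i,U-V\rangle|\le\xi$, each of which has $\pi'$-mass at least $0.99$. The Gaussian mass of an intersection of centered slabs is at least the product of their masses (Šidák, 1967). So $\pi'(P_t)\ge0.99^t$. Cauchy–Schwarz and a Gaussian integral give
$$\frac{\pi'(P_t)^2}{\pi(P_t)}\le\int\Big(\frac{d\pi'}{d\pi}\Big)^2d\pi=\frac{e^{d\|V\|^2/(2-\omega)}}{(\omega(2-\omega))^{d/2}}\le e^d\omega^{-d/2}.$$
Taking logarithms yields $0.4\,t\le d+\frac d2\ln(1/\omega)$. ■

---
**Algorithm 1**

**Input parameters:** The margin $\gamma$ and a form of step, which determines $K$

**Initialize:** $W=0$

**For** each epoch:

- Let $C$ be the next center of Lemma 4, with $\xi=\gamma\sqrt K$. Set $U=C$ and $R=0$.
- Until $K$ Perceptron steps have been made in this epoch, handle each mistake $X$ of $W$ as follows:
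  - *Perceptron step.* If $\langle U,X\rangle\le0$, add $\gamma X$ to both $W$ and $U$, and add $X$ to $R$.
  - *Repair step.* Otherwise, add to $W$ the step of Lemma 3 for $\Delta=U-W$.
- Answer the center $C$ with $R/\|R\|$.
---
*Figure 1.* A learner with full, diagonal or $k$-factored steps.

**Proof:** (of Theorem 2) The step $\gamma X$ has all three forms. If $dK\gamma^2\ge1$, use the Perceptron, which makes at most $1/\gamma^2=O(\varphi(dK))$ mistakes. Otherwise use the algorithm in Fig. 1.

On a repair step $\langle U-W,X\rangle>0$, so Lemma 3 applies. Perceptron steps leave $U-W$ unchanged. After at most $K$ repairs we have $U=W$, and no more repairs occur in that epoch. An epoch therefore contains at most $2K$ mistakes.

Before each Perceptron step $U=C+\gamma R$, so $\langle V-C,X\rangle\ge\gamma+\gamma\langle R,X\rangle$. Summing over a completed epoch and using $\|X\|\le1$, its final $R$ satisfies
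$$\langle V-C,R\rangle\ge\gamma K+\tfrac\gamma2(\|R\|^2-K)\ge\gamma\sqrt K\,\|R\|.$$
Also $R\ne0$, since $\langle V,R\rangle>0$. By Lemma 4 there are $O(d\ln(2+1/(dK\gamma^2)))$ epochs. Multiplying by $2K$ gives $O(\varphi(dK))$. ■

## 4. Lower Bounds for Compact Covariance

We prove the lower bounds for a wider class of learners. An *$h$-buffer learner* is a deterministic algorithm that keeps matrices $B^1,\dots,B^h$, along with any other data, and predicts with $W=B^1$. On each round it replaces every $B^j$ by
$$\textstyle\sum_lc_{jl}B^l+S^j,$$
where the scalars $c_{jl}$ and the steps $S^j$ may depend on the whole history.

Call a matrix *local* if it vanishes wherever the current example $X$ does. The learner is *local* if all its steps are local. It has *rank $k$* if each step is a local matrix plus a matrix of rank at most $k$.

Diagonal learners are local, and $k$-factored learners have rank $k$, even if a diagonal term is added to their covariance. The buffers can implement weight decay, averaging, and momentum on past steps. The class also contains the variant of f-AROMA analyzed in Theorem 2 of Crammer & Chechik (2012). There $W_i=\Lambda_i\Theta_i\Omega_i$, and each of the three factors changes by rank at most one per round, so that learner has rank $3$.

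**Theorem 5** *For every $h$ there are $c_h>0$ and $m_h$ such that the following holds for $m_h\le m\le n$, $0<\gamma\le1$ and $k\ge1$. For every $h$-buffer learner there is a sequence with margin $\gamma$ on which it makes at least*

1. *$c_h\varphi(mn)$ mistakes, whatever its steps are;*
2. *$c_h\varphi(m^2n^2)$ mistakes, if it is local;*
3. *$c_h\varphi(m^2n)/k$ mistakes, if it has rank $k$.*

The idea is to take the target from a code known to the learner. Whenever $W$ is far from the code, a violated parity check causes a mistake and reveals nothing about the message. Moving between distinct codewords takes many restricted steps, so each new piece of information costs many mistakes.

**Definition 1** *A code consists of:*

- *a linear map $\Phi:\mathbb R^N\to\mathbb R^{(m-1)\times(n-1)}$ with $\|\Phi(x)\|\le9\|x\|$;*
- *$N$ distinct message entries, written $Z[1],\dots,Z[N]$ for a matrix $Z$, with $\Phi(x)[j]=x_j$;*
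- *a set of checks $(a,b)$, with $\|a\|,\|b\|\le1$ and $a^\top\Phi(x)b=0$ for all $x$;*
- *a size function $s\ge0$, with $s(0)=0$ and $s(\alpha Z+\alpha'Z')\le s(Z)+s(Z')$ for all scalars $\alpha,\alpha'$.*

*The code is $(K,\rho)$-rigid if every $Z$ with $s(Z)<K$ and $|a^\top Zb|\le1$ for all checks satisfies $\max_j|Z[j]|\le\rho$.*

We now turn checks into examples. For an $m\times n$ matrix $W$, let $w$ be its top-left entry, and let $W^\circ$ be $W$ without its first row and column. Our target will be block-diagonal:
$$V=\tfrac1{13}\operatorname{diag}(1,\Phi(x)),\qquad\|x\|^2\le2.$$
Thus $\|V\|\le1$. Put $\eta=117\gamma$.

A *test* is a triple $(a,b,\theta)$ with $\|a\|,\|b\|\le1$ and $|\theta|\le2$. It is *valid* if $a^\top\Phi(x)b\ge\theta+\eta$, and $W$ *passes* it if $a^\top W^\circ b>\theta w$. Each test gives two examples,
$$\mathbf q=\tfrac13(1,\sigma a),\qquad\mathbf p=\tfrac13(-\theta,\sigma b),\qquad\sigma=\pm1.\tag1$$
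Under $V$, both have score $(a^\top\Phi(x)b-\theta)/117$, which is at least $\gamma$ for a valid test. Under $W$, their average score is $(a^\top W^\circ b-\theta w)/9$. So if $W$ fails a test, one of the two examples is a mistake.

We use only tests in which $(\pm a,b)$ is a check, or is the pair of basis vectors of a message entry. A learner has *speed* $\tau$ for the code if $s(S^\circ)\le\tau$ for every step $S$ that it takes on the resulting examples.

**Lemma 6** *Consider a $(K,\rho)$-rigid code and an $h$-buffer learner of speed $\tau$. Let $N'<N$ be a positive multiple of $h$, and let the integer $L\ge1$ satisfy*
$$16h(\rho+1)\eta\le(8h+1)^{-L}/\sqrt{N'}.\tag2$$
*Then the learner errs on every round of some sequence with margin $\gamma$ and length at least $N'LK/(h^2(h+1)\tau)$. If $L=1$, every example in it has $\langle V,X\rangle=\gamma$.*

**Proof:** Put
$$\beta_\ell=(8h+1)^{-\ell}/\sqrt{N'},\qquad t_\ell=\sum_{\ell<\ell'\le L}\beta_{\ell'}\le\frac{\beta_\ell}{8h}.$$
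Start with $x_N=1$ and all other coordinates zero. Split the first $N'$ coordinates into groups of $h$. For each group $\{j_1,\dots,j_h\}$ in turn, run phases $\ell=1,\dots,L$.

*A phase.* There are $h+1$ alternatives. Alternative $0$ leaves $x$ unchanged, and alternative $i\ge1$ adds $\beta_\ell$ to $x_{j_i}$. Call the result $x^{(i)}$. Its tests are those expressing the inequalities
$$\begin{aligned}
-\eta w&<a^\top W^\circ b<\eta w&&\text{for all checks }(a,b),\\
(1-\eta)w&<W^\circ[N]<(1+\eta)w,\\
(x^{(i)}_j-\eta)w&<W^\circ[j]<(x^{(i)}_j+t_\ell+\eta)w&&\text{for }j\text{ in the group}.
\end{aligned}\tag3$$
Later phases add between $0$ and $t_\ell$ to each coordinate of the group. These tests are therefore valid for the final $x$, with equality if $L=1$. The first $N'$ coordinates stay in $[0,1/\sqrt{N'}]$, so $\|x\|^2\le2$. Since $\eta\le1$ by (2), all thresholds have $|\theta|\le2$.

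Having chosen an alternative, the adversary presents mistakes of the form (1), by a fixed rule, until $W$ passes all the tests. The learner is deterministic, so the duration of each alternative is determined at the start of the phase. The adversary chooses the longest. If it never ends, we are done. Otherwise it suffices to show that it lasts at least $K/(h(h+1)\tau)$ rounds, since there are $N'L/h$ phases.

*Some alternative is long.* Suppose all of them end within $r$ rounds, where $h(h+1)\tau r<K$. Let $B^1,\dots,B^h$ be the buffers at the start of the phase. Alternative $i$ ends at a matrix
$$W_{(i)}=\textstyle\sum_l\lambda_{il}B^l+\Delta_i,$$
where $\Delta_i$ is a linear combination of at most $hr$ steps. By the second line of (3), its top-left entry $w_i$ is positive.

The $h+1$ vectors $\lambda_i/w_i\in\mathbb R^h$ are linearly dependent. Choose $c_0,\dots,c_h$ with $\sum_ic_i\lambda_i/w_i=0$ and $\sum_i|c_i|=1$. Then
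$$Z=\sum_ic_iW_{(i)}^\circ/w_i=\sum_ic_i\Delta_i^\circ/w_i$$
has $s(Z)<K$, and $|a^\top Zb|\le\eta$ for all checks. Rigidity gives $|Z[j]|\le\rho\eta$ for all $j$.

Let $\delta=(\rho+1)\eta$, which is at most $\beta_\ell/(16h)$. The second line of (3) gives $|\sum_ic_i|\le\delta$. For $i\ge1$, with $x$ denoting the message at the start of the phase, the third line gives
$$\Big|Z[j_i]-x_{j_i}\sum_{i'}c_{i'}-c_i\beta_\ell\Big|\le t_\ell+\eta.$$
Hence $|c_i|\beta_\ell\le2\delta+t_\ell\le\beta_\ell/(4h)$. It follows that
$$1=\sum_i|c_i|\le\Big|\sum_ic_i\Big|+2\sum_{i\ge1}|c_i|\le\tfrac1{16}+\tfrac12,$$
a contradiction. ■

To match Theorem 2 at every margin, we need codes with $N=\Theta(mn)$ and $\rho=O(\sqrt K)$. Both constructions use the theorem of Kashin (1977): there is an absolute $\kappa\in(0,1]$ such that, for every $l$, some orthogonal $Q_l\in\mathbb R^{l\times l}$ satisfies
$$\|F_lu\|_1\ge\kappa\sqrt l\,\|u\|\quad\text{for all }u\in\mathbb R^l,\qquad\text{where }F_l=[I;Q_l].\tag4$$

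Let $\mu=\lfloor(m-1)/6\rfloor$, $\nu=\lfloor(n-1)/6\rfloor$ and $N=\mu\nu$. We view a message as a matrix $Y\in\mathbb R^{\mu\times\nu}$. Let $f_1^\top,\dots,f_{2\mu}^\top$ be the rows of $F_\mu$. The triangle inequality and (4) give
$$\sum_i\|f_i^\top Y\|\ge\Big(\sum_j\|F_\mu Ye_j\|_1^2\Big)^{1/2}\ge\kappa\sqrt\mu\,\|Y\|.\tag5$$

Both codes have the form $\Phi(Y)=[E(Y)\,|\,E(Y)]$, padded with zeros. Ignoring the padding, we write any matrix as $Z=[Z_1\,|\,Z_2]$, and call $Z_1$ the *core* and $Z_2$ the *copy*. Message entries lie in the core, and size is measured on the copy. A local step taken on a dense check of the core then leaves the copy untouched.

### 4.1. Diagonal Covariance

**Lemma 7** *There is a $(K,\rho)$-rigid code with $N=\mu\nu$, $K=\kappa^4\mu\nu/16$ and $\rho=22\kappa^{-2}\sqrt{\mu\nu}$, for which every local learner has speed $1$.*

**Proof:** Let $E(Y)=F_\mu YF_\nu^\top$. Its top-left block is $Y$, and $\|E(Y)\|=2\|Y\|$. Applying (4) to each row and then (5), we get
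$$\|E(Y)\|_1\ge\kappa^2\sqrt{\mu\nu}\,\|Y\|.\tag6$$

Let $P$ and $P'$ be the orthogonal projections onto the ranges of $F_\mu$ and $F_\nu$. There are two kinds of checks:

- core checks $(a,(b,0))$, for unit vectors $a,b$ with $Pa=0$ or $P'b=0$;
- copy checks $(e_i,(e_j,-e_j)/\sqrt2)$, for all entries $(i,j)$ of the core.

Let $s(Z)$ be the number of non-zero entries of $Z_2$. A local step touches at most one entry of the copy on a copy check, and none on any other test. So the speed is $1$.

Suppose that $s(Z)<K$ and that all checks have absolute value at most $1$ on $Z$. We have $PZ_1P'=E(Y)$ for some $Y$, and
$$Z_1-E(Y)=(I-P)Z_1+PZ_1(I-P').$$
Both terms have spectral norm at most $1$ and rank at most $\mu$. Thus $\|Z_1-E(Y)\|\le2\sqrt\mu$. The copy checks give $\|Z_1-Z_2\|\le\sqrt{8\mu\nu}$, so $\|E(Y)-Z_2\|\le5\sqrt{\mu\nu}$.

Apply Cauchy–Schwarz separately on and off the support of $Z_2$:
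$$\|E(Y)\|_1\le2\sqrt K\,\|Y\|+10\mu\nu=\tfrac12\kappa^2\sqrt{\mu\nu}\,\|Y\|+10\mu\nu.$$
With (6), this gives $\|Y\|\le20\kappa^{-2}\sqrt{\mu\nu}$. Every message entry of $Z$ is at most $\|Y\|+2\sqrt\mu\le\rho$ in absolute value. ■

### 4.2. Factored Covariance

Here the codewords must be far from all low-rank matrices, while each check must itself have rank one. We use the $f_i$ as queries and transform the response to each query by its own matrix. Given $G_1,\dots,G_{2\mu}\in\mathbb R^{\nu\times\nu}$, let $\Psi(Y)\in\mathbb R^{2\mu\times\nu}$ have rows $f_i^\top YG_i$.

**Lemma 8** *There are absolute constants $\epsilon,c_1\in(0,1)$ such that, for all sufficiently large $\mu$ and all $\nu\ge\mu$, the $G_i$ can be chosen with spectral norm at most $4$ and with*
$$\|\Psi(Y)-T\|\ge\epsilon\|Y\|\quad\text{whenever }\operatorname{rank}[Y;T]\le c_1\mu.$$

**Proof:** Set $\epsilon=\kappa^2/5000$ and $c_1=\kappa^2/(80\ln(9/\epsilon))$. Draw all entries of the $G_i$ independently from $\mathcal N(0,1/\nu)$. Each $G_i$ has spectral norm above $4$ with probability at most $e^{-2\nu}$ (Davidson & Szarek, 2001). Let $\mathcal E$ be the event that none does. On $\mathcal E$ we have $\|\Psi(Y)\|\le4\sqrt2\,\|Y\|$, so the map $[Y;T]\mapsto\Psi(Y)-T$ is $7$-Lipschitz.

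Fix $[Y;T]$ of norm $1$. If $\|Y\|<0.1$, then on $\mathcal E$ we have $\|\Psi(Y)-T\|\ge0.99-0.6>8\epsilon$.

Suppose instead that $\|Y\|\ge0.1$. Let $y_i=\|f_i^\top Y\|$ and $I=\{i:y_i\ge\kappa\|Y\|/(4\sqrt\mu)\}$. The indices outside $I$ contribute at most $\kappa\sqrt\mu\,\|Y\|/2$ to the sum in (5). Since $\sum_iy_i^2=2\|Y\|^2$, Cauchy–Schwarz gives $|I|\ge\kappa^2\mu/8$.

The rows of $\Psi(Y)$ indexed by $I$ consist of $J=|I|\nu$ independent Gaussians, each with variance at least $v=\kappa^2/(1600\mu\nu)$. Their joint density is at most $(2\pi v)^{-J/2}$. A ball of radius $8\epsilon$ in $\mathbb R^J$ has volume at most $(2\pi e\cdot64\epsilon^2/J)^{J/2}$. As $Jv\ge\kappa^4/12800$,
$$\Pr\big[\|\Psi(Y)-T\|\le8\epsilon\big]\le\Big(\frac{64e\,\epsilon^2}{Jv}\Big)^{J/2}\le e^{-J}\le e^{-\kappa^2\mu\nu/8}.$$

The set of unit-norm $n_1\times n_2$ matrices of rank at most $r$ contains an $\epsilon$-net of size at most $(9/\epsilon)^{(n_1+n_2+1)r}$ (Candès & Plan, 2011, Lemma 3.1). For $n_1=3\mu$, $n_2=\nu$ and $r=\lfloor c_1\mu\rfloor$, this is at most $e^{\kappa^2\mu\nu/16}$.

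For large $\mu$ we have $2\mu e^{-2\nu}+e^{-\kappa^2\mu\nu/16}<1$. So for some choice of the $G_i$, the event $\mathcal E$ holds and $\|\Psi(Y)-T\|>8\epsilon$ on the whole net. The Lipschitz bound then gives $\|\Psi(Y)-T\|\ge\epsilon$ for every unit-norm $[Y;T]$ of rank at most $r$. The lemma follows by scaling. ■

**Lemma 9** *For sufficiently large $\mu$ there is a $(K,\rho)$-rigid code with $N=\mu\nu$, $K=c_1\mu/3$ and $\rho=19\sqrt\mu/\epsilon$, for which every learner of rank $k$ has speed $k+1$.*

**Proof:** Take $\Psi$ from Lemma 8, and let $\Psi_1$ and $\Psi_2$ be its top and bottom halves. Define
$$E(Y)=[\,Y\,|\,\Psi_1(Y)\,|\,Q_\mu^\top\Psi_2(Y)\,].$$
Then $\|\Phi(Y)\|^2\le66\|Y\|^2$. For $A=[A_0\,|\,A_1\,|\,A_2]$, define the residual
$$H(A)=\Psi(A_0)-[A_1;Q_\mu A_2].$$
This linear map vanishes on every $E(Y)$ and satisfies $\|H(A)\|\le7\|A\|$.

For a unit vector $b\in\mathbb R^\nu$, put $b^{(i)}=(G_ib,-b,0)$ if $i\le\mu$, and $b^{(i)}=(G_ib,0,-b)$ if $i>\mu$. Then $\|b^{(i)}\|\le5$ and
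$$e_i^\top H(A)\,b=f_i^\top A\,b^{(i)}.$$
We again use two kinds of checks:

- core checks $(f_i,(b^{(i)}/5,0))$, for $i\le2\mu$ and unit $b\in\mathbb R^\nu$;
- copy checks $(e_i,(b,-b)/\sqrt2)$, for $i\le\mu$ and unit $b\in\mathbb R^{3\nu}$.

Let $s(Z)=\operatorname{rank}Z_2$. The local part of a step touches at most one row of the copy, and the remaining part has rank at most $k$. So the speed is $k+1$.

Suppose that $s(Z)<K$ and that all checks have absolute value at most $1$ on $Z$. Each row of $H(Z_1)$ has norm at most $5$, and each row of $Z_1-Z_2$ has norm at most $\sqrt2$. Hence
$$\|H(Z_2)\|\le5\sqrt{2\mu}+7\sqrt{2\mu}\le17\sqrt\mu.$$
Write $Z_2=[A_0\,|\,A_1\,|\,A_2]$. Each block has rank less than $K$, so $[A_0;A_1;Q_\mu A_2]$ has rank less than $c_1\mu$. Lemma 8 gives $\|A_0\|\le17\sqrt\mu/\epsilon$. Each message entry of $Z$ differs from an entry of $A_0$ by at most $\sqrt2$, and so is at most $\rho$ in absolute value. ■

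We can now prove the two main statements.

**Proof:** (of Theorem 5) For part 1, use the trivial code $\Phi(Y)=Y$, with no checks and with $s(Z)=1$ for all $Z\ne0$. It is $(1,0)$-rigid, and every learner has speed $1$. For parts 2 and 3, use Lemmas 7 and 9.

Let $D$ be $mn$, $m^2n^2$ or $m^2n$, respectively. For $m\ge m_h$, all three codes satisfy
$$N\ge2h,\qquad NK=\Theta(D),\qquad K=O(mn),\qquad\rho+1=O(\sqrt K).$$
So there is a constant $c'>0$, depending only on $h$, such that (2) holds whenever
$$(8h+1)^{2(L-1)}N'\le N_\gamma:=\frac{c'}{K\gamma^2}.$$
We show that $\Omega(\varphi(D)/\tau)$ mistakes can be forced, with constants depending only on $h$.

- If $N_\gamma\ge N$, let $N'$ be the largest multiple of $h$ below $N$, and let $L=1+\lfloor\frac12\log_{8h+1}(N_\gamma/N)\rfloor$. Since $N_\gamma/N=\Theta(1/(D\gamma^2))$, Lemma 6 gives $\Omega(DL/\tau)=\Omega(\varphi(D)/\tau)$ mistakes.
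- If $h\le N_\gamma<N$, let $L=1$ and let $N'$ be the largest multiple of $h$ not exceeding $N_\gamma$. Lemma 6 gives $\Omega(1/(\gamma^2\tau))$ mistakes, and $1/\gamma^2\ge\varphi(D)$.
- If $N_\gamma<h$, then $1/\gamma^2=O(mn)$. Present $\min\{mn,\lfloor1/\gamma^2\rfloor\}$ examples $\pm e_ie_j^\top$ on distinct entries, choosing each sign to cause a mistake. A target with entries $\pm\gamma$ in these places, and zero elsewhere, has margin $\gamma$. This gives $\Omega(1/\gamma^2)$ mistakes. ■

**Proof:** (of Theorem 1) The first three claims follow from Theorem 2 and from Theorem 5 with $h=1$. For the last claim, let $D=m^2n$ and $z=1/(D\gamma^2)\ge k$. Since $D/k\le d\lceil m/k\rceil\le2D/k$ and $1+kz\le(1+z)^2$, we have $\varphi(d\lceil m/k\rceil)\le4\varphi(D)/k$. This matches part 3 of Theorem 5. ■

## 5. Comparison with AROW

The optimal full-covariance learner of Sec. 3 computes centroids. A polynomial gap is already present when the compact learners are compared with plain AROW, the algorithm that AROMA was designed to replace.

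AROW starts from $\boldsymbol w=0$ and $\Sigma=I$, and has a parameter $r>0$. Given $\boldsymbol x=\mathbf{vec}(X)$, put $\ell=1-\boldsymbol w^\top\boldsymbol x$ and $v=\boldsymbol x^\top\Sigma\boldsymbol x$. If $\ell>0$, it updates
$$\boldsymbol w\leftarrow\boldsymbol w+\frac{\ell}{r+v}\Sigma\boldsymbol x,\qquad\Sigma^{-1}\leftarrow\Sigma^{-1}+\frac{\boldsymbol x\boldsymbol x^\top}r.$$

**Corollary 10** *Fix $h$ and $k$, and let $m_h\le m\le n$. Put $D=m^2n$ for $h$-buffer learners of rank $k$, and $D=m^2n^2$ for local ones. There is $\gamma=\Theta(D^{-1/2})$ such that each learner in the class errs on every round of some sequence with margin $\gamma$ and length $\Theta(D)$. On the same sequence, AROW with $r=\gamma^2$ makes $O(mn\log(mn))$ mistakes.*

In particular, this applies to f-AROMA and d-AROMA with any value of their parameter.

**Proof:** In the proof of Theorem 5, choose $\gamma$ so that $N_\gamma=N$. Then $L=1$. Truncate the sequence of Lemma 6 to length $t=\Theta(D)$. The vector $\boldsymbol u=\mathbf{vec}(V)/\gamma$ satisfies $\boldsymbol u^\top\boldsymbol x=1$ on every round.

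We now use the standard recursive least-squares potential $(\boldsymbol w-\boldsymbol u)^\top\Sigma^{-1}(\boldsymbol w-\boldsymbol u)$. Initially it is at most $1/r$. An update changes it by
$$-\frac{2\ell^2}{r+v}+\frac{\ell^2v}{(r+v)^2}+\frac{\ell^2r}{(r+v)^2}=-\frac{\ell^2}{r+v}.$$
A mistake has $\ell\ge1$, so at most two mistakes have $v\le r$. Every other mistake multiplies $\det\Sigma^{-1}$ by $1+v/r>2$. This determinant never decreases and is at most $(1+t/(rd))^d$. AROW therefore makes at most $2+d\log_2(1+t/(d\gamma^2))=O(mn\log(mn))$ mistakes. ■

## 6. Summary

We determined, up to constants, the optimal worst-case mistake bounds of deterministic learners with factored and diagonal covariance on separable rank-one examples, when both dimensions exceed a constant. At small margins, a factored covariance costs a factor $\Theta(\min\{m,n\})$ over a full one, and a diagonal covariance costs $\Theta(mn)$. No rule for estimating the covariance removes these factors.

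The results do not conflict with data-dependent bounds, which can be much smaller on favorable sequences. Our matching learners use unrestricted memory and computation, and we do not claim that AROMA attains their bounds. The lower bounds do not cover methods that apply the preconditioner to an accumulated momentum matrix, as Adam and common implementations of Shampoo do. For $k$ growing with $m$, the exact order of $\mathcal M_k$ in the range $mn<1/\gamma^2<km^2n$ is not fully determined here.
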